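\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}

\title{The Critical Look-Ahead of the Poisson Channel\\ with Spurious Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous-time, peak-limited Poisson channel with dark current $\lambda>0$ and no feedback is studied when spurious counts arrive as a Poisson process of intensity $\mu$ and are revealed to the transmitter $\tau$ seconds in advance. It is shown that, if $\mu<\lambda$, then up to a positive critical look-ahead the capacity is exactly that of the channel without side information. The critical look-ahead is determined to within constant factors, uniformly in the peak power and in $\mu/\lambda$ bounded away from one. It grows like $1/\mu$ as the spurious counts become rare. If $\mu>\lambda$, then every positive look-ahead increases capacity, and the increase is of order $\tau$ for small $\tau$.
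\end{abstract}

\section{Introduction}

The value of channel-state information (CSI) to a transmitter depends on when it arrives. For memoryless channels, the capacity with causal CSI is due to Shannon \cite{shannon} and the capacity with noncausal CSI to Gel'fand and Pinsker \cite{gp}.

Bross, Lapidoth, and Wang \cite{blw} compared the two on the Poisson channel whose state consists of spurious counts at the receiver. They found that noncausal CSI removes the whole loss caused by these counts. They also showed, on a discretized model, that causal CSI removes none of it. This raises the question of how far their negative result extends: how long in advance must the transmitter learn of a spurious count before it can gain anything? A different kind of state, a varying dark current, is treated in \cite{wang}.

Exact results for finite look-ahead are scarce. Weissman and El Gamal \cite{weg} gave converging sequences of upper and lower bounds for discrete memoryless channels, and Shemuel, Sabag, and Permuter \cite{ssp} studied the problem with feedback. Closest to our converse is a result of Gorle, Ho, and Weissman \cite{ghw}. For a particular binary channel on which noncausal CSI helps, they proved that one step of look-ahead without feedback does not. Their proof uses a telescoping inequality for Boolean functions of two consecutive states. In our problem every look-ahead window contains infinitely many degrees of freedom, and we seek the length at which it starts to help.

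Let $A$ be the peak power and $\lambda>0$ the dark current. Let the spurious counts form a homogeneous Poisson process of intensity $\mu>0$, and assume that there is no feedback. The \emph{critical look-ahead} $\tau_{\rm c}$ is the infimum of the look-aheads that increase capacity. With
\begin{equation}
\tau_*\triangleq\frac{(\lambda+\mu)(A+\lambda+\mu)}{\mu A^2},
\end{equation}
we prove that
\begin{subequations}\label{eq:main}
\begin{align}
10^{-9}\Bigl(1-\frac{\mu}{\lambda}\Bigr)^2\tau_*\le\tau_{\rm c}&\le20\,\tau_*, &&\mu<\lambda,\\
\tau_{\rm c}&=0, &&\mu>\lambda.
\end{align}
\end{subequations}
Thus, when the counts that the transmitter knows are rarer than those it does not know, ignoring the CSI is exactly optimal for a whole interval of look-aheads. This interval can be long. As $\mu\downarrow0$, a useless window can carry arbitrarily many bits. As $A\downarrow0$, it can contain arbitrarily many spurious counts on average. We have not optimized the constants in \eqref{eq:main}. For $\mu=\lambda$ we prove only that $\tau_{\rm c}\le20\tau_*$.

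Section~\ref{sec:pre} describes the channel and collects some tools. Section~\ref{sec:conv} proves the lower bound on $\tau_{\rm c}$, which is the main result. Section~\ref{sec:ach} gives the schemes that establish the rest of \eqref{eq:main}.

\section{Preliminary: the Channel and Some Inequalities}\label{sec:pre}

\subsection{The Channel}

We identify a counting signal on $[0,T]$ with the finite set of its count times, and we measure information in nats. The spurious counts $S$ form a Poisson process of intensity $\mu$ that is independent of the message. An encoder with look-ahead $\tau$ assigns to each message a \emph{strategy}: a measurable function $x(t,s)\in[0,A]$ that depends on $s$ only through $s\cap[0,t+\tau]$. The receiver observes
\[
Y=S\cup Z,
\]
where, given $S$ and the message, $Z$ is Poisson with intensity $\lambda+x(t,S)$. We denote the capacity for vanishing average error probability by $C_\tau$. It is nondecreasing in $\tau$.

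Put $\alpha=\lambda+\mu$, $\beta=A+\alpha$, $\rho=\mu/\alpha$, and
\[
B(a\|b)=a\log\frac ab-a+b.
\]
Without CSI the spurious counts merely add to the dark current, so the capacity is \cite{kabanov,davis,wyner}
\[
\bar C=\max_{p\in(0,1)}\bigl\{p\beta\log\beta+(1-p)\alpha\log\alpha-(\alpha+pA)\log(\alpha+pA)\bigr\}.
\]
Hence $C_\tau\ge\bar C$ and $\tau_{\rm c}=\inf\{\tau\colon C_\tau>\bar C\}$. Let $p^*$ be the maximizer and $q=\alpha+p^*A$. Setting the derivative in $p$ to zero gives
\begin{equation}\label{eq:kkt}
B(\alpha\|q)=B(\beta\|q)=\bar C.
\end{equation}
We write $\Pi_c$ for the law of a Poisson process of intensity $c$ on the interval at hand, and $Q=\Pi_q$.

\subsection{Hellinger Distance and Maximal Correlation}

Let $d(a,b)=(\sqrt a-\sqrt b)^2$. This function is jointly convex, and it does not increase when a nonnegative constant is added to both arguments. For two laws let $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$.

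If $X\in[0,A]$ has mean $V$, then
\begin{equation}\label{eq:two}
\E\,d(\lambda+X,\lambda+V)\le\frac{2V(A-V)}{\lambda+A}.
\end{equation}
Indeed, by convexity we may take $X\in\{0,A\}$. The two values contribute at most $(1-V/A)V^2/(\lambda+V)$ and $(V/A)(A-V)^2/(\lambda+A)$, and each of these is at most half the bound.

Next let $z,\nu>0$ and $z'\ge\mu$, and put $\theta=\nu/(z+\nu)$ and $\theta'=\mu/(z'+\mu)$. Then
\begin{equation}\label{eq:ber}
\frac{z+\nu}{2}\,H^2\bigl(\Ber(\theta),\Ber(\theta')\bigr)\le d\Bigl(\nu,\frac{\mu z}{z'}\Bigr)\le2(z+\nu)\,D\bigl(\Ber(\theta)\|\Ber(\theta')\bigr).
\end{equation}
To see this, let $c=\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}$. We have $H^2\le2(1-c^2)$ and $D\ge-2\log c\ge1-c^2$. Moreover, $(z+\nu)(1-c^2)=(1-\theta')\,d(\nu,\mu z/z')$ with $\theta'\le1/2$.

We also use the triangular discrimination $\Delta(P,P')=\E_{P'}f(\mathrm dP/\mathrm dP')$, where $f(L)=(L-1)^2/(L+1)$. Note that $H^2\le\Delta$. For a convex function $g$ define
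\[
\Gamma_g(L,a,b)=\frac bL\Bigl[g\Bigl(\frac{La}b\Bigr)-g(L)-g'(L)\Bigl(\frac{La}b-L\Bigr)\Bigr].
\]
For $g(L)=L\log L$ this equals $B(a\|b)$. For $g=f$ it equals $4L(a-b)^2/\bigl((L+1)^2(La+b)\bigr)$. Since
\[
\frac{L}{L+1}(\sqrt a+\sqrt b)^2\le La+b\le\max\{L,1\}(\sqrt a+\sqrt b)^2,
\]
we obtain
\begin{equation}\label{eq:gamma}
\tfrac49\,d(a,b)\,\mathrm I\{\tfrac12\le L\le2\}\le\Gamma_f(L,a,b)\le4\,d(a,b).
\end{equation}

The next two lemmas are versions of known facts: the approximate chain rule for Hellinger distance \cite{jayram}, and the maximal correlation between a sum and a part of it \cite{dks}. For intensities and likelihood ratios of point processes, see \cite{bremaud}.

\begin{lem}\label{lem:chain}
Let $P$ and $P'$ be equivalent laws of an initial variable followed by a finite point process. Suppose that they agree on the initial variable, and that the intensities given the entire past are $a_u$ and $b_u$. Then
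\[
\Delta(P,P')\le4\,\E_P\int d(a_u,b_u)\dd u.
\]
If the initial variable is instead followed by finitely many bits with conditional means $a_j$ and $b_j$, then $\Delta(P,P')\le4\,\E_P\sum_jH^2(\Ber(a_j),\Ber(b_j))$.
\end{lem}
\begin{IEEEproof}
The likelihood ratio $L_u$ is a $P'$-martingale that starts at one and is multiplied by $a_u/b_u$ at a count. Under $P'$, the compensator of $f(L_u)$ is therefore $\int L_u\Gamma_f(L_u,a_u,b_u)\dd u$. Apply \eqref{eq:gamma}, localization, and Fatou's lemma. For a bit, the conditional mean increment of $f(L)$ is $L\,\Gamma_f(L,a_j,b_j)+L\,\Gamma_f(L,1-a_j,1-b_j)$, and \eqref{eq:gamma} applies again.
\end{IEEEproof}

\begin{lem}\label{lem:corr}
Let $S$ and $S'$ be independent Poisson processes of intensities $\mu$ and $\lambda$ on an interval. For every square-integrable $F(S)$,
\[
\Var\bigl(\E[F(S)\mid S\cup S']\bigr)\le\rho\Var\bigl(F(S)\bigr).
\]
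\end{lem}
\begin{IEEEproof}
The variables $F_h=\ee^{-\mu\int h}\prod_{u\in S}(1+h(u))$, with $h$ bounded, span a dense subspace. Their conditional means are $\ee^{-\mu\int h}\prod_{u\in S\cup S'}(1+\rho h(u))$. The two families have covariance kernels $\ee^{\mu\langle h,h'\rangle}-1$ and $\ee^{\rho\mu\langle h,h'\rangle}-1$. Subtracting the second from $\rho$ times the first leaves $\sum_{n\ge2}(\rho-\rho^n)\mu^n\langle h,h'\rangle^n/n!$, which is positive semidefinite.
\end{IEEEproof}

\section{Look-Ahead That Does Not Help}\label{sec:conv}

In this section $0<\mu<\lambda$, and we write $k=\mu/\lambda$ and $\delta=1-k$.

\begin{thm}\label{thm:conv}
If $0<\mu<\lambda$ and $\tau\le10^{-9}\delta^2\tau_*$, then for every $T$ and every strategy with look-ahead $\tau$,
\begin{equation}\label{eq:goal}
D(P_Y\|Q)\le\bar CT.
\end{equation}
Consequently $C_\tau=\bar C$.
\end{thm}

The mutual information between the message and $Y$ is at most the average of $D(P_Y\|Q)$ over the strategies in the code. The second claim thus follows from the first by Fano's inequality.

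We fix a strategy and prove \eqref{eq:goal} in four steps. We first write the divergence as a time integral. We then bound its excess over $\bar CT$ by a gain minus two costs. Next we show that, when the costs are small, a window of length $\tau$ is close in law to one on which the input is blind to $S$. Finally we use Lemma~\ref{lem:corr} on that window to show that the gain cannot exceed the costs.

\subsection{A Balance Identity}

Let $Y^t=Y\cap[0,t)$ and $S_{>t}=S\cap(t,T]$. As in the converse of \cite{gp}, we work with
\[
U_t=(Y^t,S_{>t}).
\]
Densities of finite sets are taken with respect to the measure $\mathrm d\omega$ that is Lebesgue measure on increasing $n$-tuples for every $n\ge0$. The density of $U_t$ is
\begin{equation}\label{eq:dens}
p_t(y,s)=\ee^{-\mu T}\sum_{s'\subseteq y}\mu^{|s|+|s'|}\,\ee^{-\int_0^t(\lambda+x(u,s'\cup s))\dd u}\prod_{u\in y\setminus s'}\bigl(\lambda+x(u,s'\cup s)\bigr).
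\end{equation}
We use this formula also when $y$ or $s$ contains $t$. Let $m_t(y,s)$ be the average of $x(t,s'\cup s)$ with weights proportional to the terms of \eqref{eq:dens}, so that $m_t(U_t)=\E[x(t,S)\mid U_t]$. Define
\[
\nu_t(y,s)=\frac{p_t(y,s\cup\{t\})}{p_t(y,s)},\qquad r_t=\lambda+m_t+\nu_t.
\]
From \eqref{eq:dens},
\begin{equation}\label{eq:flow}
p_t(y\cup\{t\},s)=r_t\,p_t(y,s),\qquad \partial_tp_t(y,s)=-(\lambda+m_t)\,p_t(y,s),
\end{equation}
the latter for almost every $t$ between $y$ and $s$. The functions $p_t,\nu_t,r_t$ and their reciprocals are at most $K^{1+|y|+|s|}$ for some finite $K$, which may depend on $T$. This justifies the interchanges of integrals below. When no argument is shown, the functions are evaluated at $U_t$.

Mecke's formula \cite{lp} states that $\E\sum_{u\in N}F(u,N\setminus\{u\})=\int c(u)\,\E F(u,N)\dd u$ for a Poisson process $N$ of intensity $c(\cdot)$ and $F\ge0$. Applying it to $S$, and to $Z$ given $S$, yields
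\begin{equation}\label{eq:mecke}
\E\sum_{u\in S}F(u,U_u)=\int_0^T\E[\nu_uF(u,U_u)]\dd u,\qquad
\E\sum_{u\in Y}F(u,U_u)=\int_0^T\E[r_uF(u,U_u)]\dd u.
\end{equation}
Let $\bar m_t,\bar\nu_t,\bar r_t$ be the conditional means of $m_t,\nu_t,r_t$ given $Y^t$. By \eqref{eq:mecke}, $\bar r_t$ is the intensity of $Y$ given its own past.

Put $t_0=\max\{t-\tau,0\}$ and $G_t=(Y^{t_0},S_{>t})$. The ratio $\nu_t/\mu$ is the likelihood ratio of $U_t$ with and without an added spurious count at $t$. Such a count does not affect the input before $t_0$, so it does not affect the law of $G_t$. Hence
\begin{equation}\label{eq:look}
\E[\nu_t\mid G_t]=\mu.
\end{equation}
The look-ahead constraint enters the proof only through \eqref{eq:look}.

The following is a continuous-time form of the Csisz\'ar sum identity, which we need for two different divergences.

\begin{lem}\label{lem:bal}
Let $b_t$ be either $q$ or $\bar r_t$. Under $P'$, let $Y$ have intensity $b_t$ and let $S\sim\Pi_\mu$ be independent of $Y$. Let $p'_t$ be the resulting density of $U_t$, and let $L_t=p_t/p'_t$. For $g=f$ and for $g(L)=L\log L$,
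\[
\E_{P'}\,g(L_T)=\int_0^T\E\bigl[\Gamma_g(L_t,r_t,b_t)-\Gamma_g(L_t,\nu_t,\mu)\bigr]\dd t.
\]
\end{lem}
\begin{IEEEproof}
Let $\Phi(p,p')=p'g(p/p')$, with partial derivatives $\Phi_1,\Phi_2$. Fix a finite set $\omega\subset[0,T]$, and follow $\Phi(p_t,p'_t)$ at the argument $(\omega\cap[0,t),\,\omega\cap(t,T])$ as $t$ increases. It starts at zero. Between the points of $\omega$ it is absolutely continuous with derivative
\[
-(r_t-\nu_t)\,p_t\Phi_1-(b_t-\mu)\,p'_t\Phi_2.
\]
At a point $t\in\omega$ it jumps from $\Phi(\nu_tp_t,\mu p'_t)$ to $\Phi(r_tp_t,b_tp'_t)$. Add these changes and integrate over $\omega$, using $\int\sum_{t\in\omega}F(t,\omega\setminus\{t\})\dd\omega=\iint F(t,\omega)\dd t\dd\omega$. The claim follows because
\[
\Phi(ap,bp')-ap\,\Phi_1(p,p')-bp'\,\Phi_2(p,p')=p\,\Gamma_g(p/p',a,b).
\]
\end{IEEEproof}

With $b_t=q$ and $g(L)=L\log L$, the lemma reads
\begin{equation}\label{eq:gp}
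D(P_Y\|Q)=\int_0^T\E\bigl[B(r_t\|q)-B(\nu_t\|\mu)\bigr]\dd t.
\end{equation}

\subsection{The Gain and the Costs}

Given $(S,Z)$, let $\xi_t$ equal $A$ with probability $x(t,S)/A$ and equal $0$ otherwise. Then $\E[\xi_t\mid U_t]=m_t$. Write $\E_G$ for expectation given $G_t$, and define
\[
V_t=\E_G\,\xi_t,\qquad v_t=V_t(A-V_t),\qquad e_t=\E_G(\xi_t-m_t)^2=\E_G[m_t(A-m_t)].
\]
Given $G_t$, the variance of $\xi_t$ is $v_t$ and that of $m_t$ is $v_t-e_t$. The two costs and the gain are
\[
\mathsf E=\int_0^T\frac{\E\,e_t}{\lambda+A}\dd t,\qquad
\mathsf N=\int_0^Tn_t\dd t,\qquad
\mathsf W=k\int_0^T\frac{\E(v_t-2e_t)^+}{\lambda+A}\dd t,
\]
where $n_t=\E\,d(\nu_t,\mu)$. There is thus a gain only if observing the last $\tau$ seconds of output more than halves the error in estimating $\xi_t$.

\begin{lem}\label{lem:cost}
$D(P_Y\|Q)-\bar CT\le7\,\mathsf W-\dfrac{\delta}{72}(\mathsf E+\mathsf N)$.
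\end{lem}
\begin{IEEEproof}
Fix $t$, condition on $G_t$, and drop the subscript $t$. Let $D_0=D\bigl(\Ber(\nu/r)\|\Ber(\mu/(\alpha+V))\bigr)$ and $R=\E_G[rD_0]$. Expanding the logarithms shows that
\[
B(r\|\alpha+V)+rD_0=B(\lambda+m\|\lambda+V)+B(\nu\|\mu).
\]
By \eqref{eq:look}, both $r$ and $\alpha+\xi$ have conditional mean $\alpha+V$. By \eqref{eq:kkt}, $B(\alpha+\xi\|q)=\bar C$. Applying the identity $\E B(X\|q)=B(\E X\|q)+\E B(X\|\E X)$ to both variables gives
\begin{equation}\label{eq:split}
\E_G\bigl[B(r\|q)-B(\nu\|\mu)\bigr]-\bar C=\E_GB(\lambda+m\|\lambda+V)-\E_GB(\alpha+\xi\|\alpha+V)-R.
\end{equation}

We compare the two expectations on the right. Both vanish if $v=0$, so assume $v>0$ and put $\theta=1-e/v\in[0,1]$. For bounded $X\ge0$ with mean $V$, and $\ell>0$,
\[
\E B(\ell+X\|\ell+V)=\int_\ell^\infty(c-\ell)\Bigl(\E\frac1{c+X}-\frac1{c+V}\Bigr)\dd c.
\]
This follows from Taylor's formula, since $\int_\ell^\infty2(c-\ell)(c+x)^{-3}\dd c=1/(\ell+x)$. If $X$ has variance $\theta v$, then the Cauchy--Schwarz inequality $\E[X/(c+X)]\ge V^2/\E[X(c+X)]$ gives
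\[
\E\frac1{c+X}-\frac1{c+V}\le\frac{\theta v}{c(c+V)(c+V+\theta(A-V))}.
\]
For $X=\xi$ the same formula holds with equality and with $1$ in place of $\theta$. The first expectation on the right of \eqref{eq:split} is therefore at most $v\Psi(\theta)$, and the second equals $v\Psi_*$, where
\[
\Psi(\theta)=\int_\lambda^\infty\frac{\theta(c-\lambda)\dd c}{c(c+V)(c+V+\theta(A-V))},\qquad
\Psi_*=\int_\alpha^\infty\frac{(c-\alpha)\dd c}{c(c+V)(c+A)}.
\]
The function $\psi=(\lambda+A)(\Psi-\Psi_*)$ has three properties.
\begin{itemize}
\item \emph{It is increasing, and $1/2\le\psi'\le2$ on $[1/2,1]$.} Indeed,
\[
\Psi'(\theta)=\int_\lambda^\infty\frac{(c-\lambda)\dd c}{c\,(c+V+\theta(A-V))^2},
\]
and for $\theta\ge1/2$ the integrand lies between $(c-\lambda)/(c+A)^3$ and $(c+A/2)^{-2}$.

\item \emph{It satisfies $\psi(1)\le k$.} Indeed,
\[
\Psi(1)-\Psi_*=\int_\lambda^\infty\frac{\min\{c-\lambda,\mu\}\dd c}{c(c+V)(c+A)}\le\frac{\mu}{\lambda(\lambda+A)}.
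\]

\item \emph{It satisfies $\psi(1/2)\le-\delta/8$.} Rescaling $c$ by two gives
\[
\Psi(1/2)=\int_{2\lambda}^\infty\frac{(c-2\lambda)\dd c}{c(c+2V)(c+V+A)}.
\]
Replace $c+V+A$ by $c+A$, restrict the integral $\Psi_*$ to $c\ge2\lambda$, and use $\alpha=2\lambda-\delta\lambda$. This yields
\[
\Psi_*-\Psi(1/2)\ge\int_{2\lambda}^\infty\frac{\delta\lambda(c+2V)+V(c-2\lambda)}{c(c+A)(c+V)(c+2V)}\dd c.
\]
The numerator is at least $\delta c(\lambda+V)$. Substituting $c=2\lambda+2(\lambda+V)z$, we have $c+V\le c+2V=2(\lambda+V)(1+z)$ and $c+A\le2(\lambda+A)(1+z)$. The integral is thus at least $\delta/(8(\lambda+A))$.
\end{itemize}
These properties imply
\begin{equation}\label{eq:psi}
\psi(\theta)\le-\frac\delta8(1-\theta)+6k(2\theta-1)^+.
\end{equation}
For $\theta\le1/2$ this follows from monotonicity. For $\theta>1/2$ and $k\ge1/6$, use $\psi(\theta)\le-\delta/8+(2\theta-1)$. For $\theta>1/2$ and $k<1/6$, use $\psi(\theta)\le k-(1-\theta)/2\le k(2\theta-1)-(1-\theta)/6$.

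Let $\mathsf R=\int_0^T\E R_t\dd t$. Since $v(1-\theta)=e$ and $v(2\theta-1)=v-2e$, combining \eqref{eq:gp}, \eqref{eq:split}, and \eqref{eq:psi} gives
\begin{equation}\label{eq:first}
D(P_Y\|Q)-\bar CT\le6\,\mathsf W-\mathsf R-\frac\delta8\mathsf E.
\end{equation}

It remains to relate $\mathsf R$ to $\mathsf N$. Pass from $\nu$ to $\mu$ through $\mu(\lambda+m)/(\lambda+V)$. By \eqref{eq:ber} and \eqref{eq:two},
\[
\E_G\,d(\nu,\mu)\le4R+2k\,\E_G\,d(\lambda+m,\lambda+V)\le4R+\frac{4kv}{\lambda+A}.
\]
Hence $\mathsf N\le4\mathsf R+8\mathsf E+4\mathsf W$, and so $\mathsf R+\delta\mathsf E/8\ge\delta(\mathsf E+\mathsf N-4\mathsf W)/72$. Inserting this in \eqref{eq:first} proves the lemma.
\end{IEEEproof}

\subsection{Comparison with a Blind Transmitter}

Fix $t$ and let $\cI=[t_0,t)$. Let $P$ be the true law of $(\xi_t,Y^{t_0},S_{>t_0},Z\cap\cI)$. We define a second law $P^\circ$ of these variables.
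\begin{itemize}
\item The set $Y^{t_0}$ has its true law, and $S_{>t_0}\sim\Pi_\mu$ is independent of it.
\item Given these, $Z$ evolves on $\cI$ with intensity $\lambda+\bar m_u(Y^u)$.
\item The variable $\xi_t$ is drawn from its true conditional law given $U_{t_0}$, conditionally independently of $Z\cap\cI$.
\end{itemize}
Under $P^\circ$ the input on $\cI$ depends on $S$ only through past outputs. Let $h_t=H^2(P,P^\circ)$, and put
\[
\kappa=\frac{k\tau A^2}{\lambda+A}.
\]

\begin{lem}\label{lem:window}
If $\kappa\le1$, then $\int_0^Th_t\dd t\le6000\,\tau(\mathsf E+\mathsf N)$.
\end{lem}
\begin{IEEEproof}
We first show that $S_{>u}$ adds little to what $Y^u$ reveals about the input. Let $J_t=\Delta(P_{U_t},P_{Y^t}\times P_{S_{>t}})$. Given $Y^t$, reveal $S$ backwards from time $T$ to time $t$. By \eqref{eq:mecke}, its intensity at $u$ is $\E[\nu_u\mid Y^t,S_{>u}]$. By \eqref{eq:look}, this equals $\mu$ for $u\ge t+\tau$. Lemma~\ref{lem:chain} and Jensen's inequality give $J_t\le4\int_t^{\min\{t+\tau,T\}}n_u\dd u$, so
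\begin{equation}\label{eq:J}
\int_0^TJ_t\dd t\le4\tau\mathsf N.
\end{equation}

Now apply Lemma~\ref{lem:bal} with $g=f$ and $b_u=\bar r_u$. In this case $L_T=1$ and $\E_{P'}f(L_u)=J_u$. Let $\mathcal A_u$ be the event $1/2\le L_u\le2$. By \eqref{eq:gamma},
\[
\int_0^T\E\bigl[d(r_u,\bar r_u);\mathcal A_u\bigr]\dd u\le9\,\mathsf N.
\]
Outside $[1/2,2]$ we have $L\le6f(L)$, so $\Pr(\mathcal A_u^{\rm c})\le6J_u$. Since $\alpha\le2\lambda$,
\[
d(\lambda+m_u,\lambda+\bar m_u)\le2\,d(\alpha+m_u,\alpha+\bar m_u)\le6\bigl[d(\mu,\nu_u)+d(r_u,\bar r_u)+d(\bar\nu_u,\mu)\bigr].
\]
Use this bound on $\mathcal A_u$, together with $\E\,d(\bar\nu_u,\mu)\le n_u$. On $\mathcal A_u^{\rm c}$ bound the left-hand side by $A^2/(\lambda+A)$. Writing $l_u=\E\,d(\lambda+m_u,\lambda+\bar m_u)$, we get
\begin{equation}\label{eq:l}
k\int_0^Tl_u\dd u\le(66k+24\kappa)\,\mathsf N\le90\,\mathsf N.
\end{equation}

We now pass from $P$ to $P^\circ$ through three intermediate laws.

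\emph{1) Projecting the input.} Under $P^1$, the triple $(\xi_t,S,Y^{t_0})$ has its true law, and $Z$ evolves on $\cI$ with intensity $\lambda+m_u(U_u)$. This is a Markovian projection in the spirit of \cite{gyongy}. By Lemma~\ref{lem:chain}, and by \eqref{eq:two} applied conditionally on $U_u$,
\begin{equation}\label{eq:h1}
H^2(P,P^1)\le8\int_\cI\frac{\E\,e_u}{\lambda+A}\dd u.
\end{equation}
Under $P^1$, the variable $\xi_t$ is obtained from $U_{t_0}$ by the same rule as under $P^\circ$. We keep this rule in the remaining laws, so $\xi_t$ can be omitted from the remaining distances.

The $P^1$-density of $(U_{t_0},Z\cap\cI)$ is
\begin{equation}\label{eq:back}
p_{t_0}(U_{t_0})\,\ee^{-\int_\cI(\lambda+m_u)\dd u}\prod_{u\in Z\cap\cI}(\lambda+m_u)
=p_t(U_t)\prod_{u\in Z\cap\cI}\frac{\lambda+m_u}{r_u}\prod_{u\in S\cap\cI}\frac{\nu_u}{r_u}.
\end{equation}
The equality holds because, by \eqref{eq:flow}, $p_u(U_u)$ decays at rate $\lambda+m_u$, is multiplied by $r_u$ at a count of $Z$, and is multiplied by $r_u/\nu_u$ at a count of $S$.

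So $P^1$ can also be generated backwards. Draw $U_t$ from its true law. Then visit the counts of $Y\cap\cI$ from last to first, and label the count at $u$ as spurious with probability $\nu_u/r_u$. This probability depends only on $U_t$ and on the labels already drawn.

The second identity in \eqref{eq:mecke}, restricted to $\cI$, remains valid when its left-hand side is computed under $P^1$. To see this, integrate out the counts of $Z$ after $u$, and sum \eqref{eq:back}, with endpoint just after $u$, over the labels. The result is that a count at $u$ and the value $U_u=(y,s)$ have joint density $p_u(y\cup\{u\},s)=r_u\,p_u(y,s)$.

\emph{2) Changing the labels.} Under $P^2$, draw $U_t$ from its true law and label the counts independently with probabilities $\mu/(\alpha+\bar m_u)$. By Lemma~\ref{lem:chain} for bits, the preceding remark, and \eqref{eq:ber},
\begin{equation}\label{eq:h2}
H^2(P^1,P^2)\le8\int_\cI\E\,d\Bigl(\nu_u,\mu\frac{\lambda+m_u}{\lambda+\bar m_u}\Bigr)\dd u\le16\int_\cI(n_u+k\,l_u)\dd u.
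\end{equation}

\emph{3) Decoupling the future.} Define $P^3$ like $P^2$, but with $Y^t$ and $S_{>t}$ drawn independently from their true laws. Then
\begin{equation}\label{eq:h3}
H^2(P^2,P^3)\le J_t.
\end{equation}

\emph{4) Changing the output intensity.} Under $P^\circ$, the set $Y^t$ is independent of $S_{>t}$ and has intensity $\alpha+\bar m_u$ on $\cI$. Its labels are distributed as under $P^3$, where the intensity is $\lambda+\bar m_u+\bar\nu_u$. By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:h4}
H^2(P^3,P^\circ)\le4\int_\cI\E\,d(\bar\nu_u,\mu)\dd u\le4\int_\cI n_u\dd u.
\end{equation}

By the triangle inequality, $h_t$ is at most four times the sum of the bounds \eqref{eq:h1} and \eqref{eq:h2}--\eqref{eq:h4}. Each $u$ belongs to $\cI$ for a set of times $t$ of length at most $\tau$. With \eqref{eq:J} and \eqref{eq:l} we conclude that
\[
\int_0^Th_t\dd t\le4\tau\,(8\,\mathsf E+16\cdot91\,\mathsf N+4\,\mathsf N+4\,\mathsf N)\le6000\,\tau(\mathsf E+\mathsf N).
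\]
\end{IEEEproof}

\subsection{Bounding the Gain}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Since $\alpha\beta\le4\lambda(\lambda+A)$, the hypothesis gives $\kappa\le4\cdot10^{-9}\delta^2$. In particular, Lemma~\ref{lem:window} applies.

Fix $t$ and condition on $G_t$. Let $\|\cdot\|$ and $\|\cdot\|_\circ$ be the conditional $L^2$ norms under $P$ and $P^\circ$, and let $V^\circ$ be the conditional mean of $\xi_t$ under $P^\circ$.

Under $P^\circ$, the output on $\cI$ can be produced in two stages. First merge $S\cap\cI$ with an independent Poisson process of intensity $\lambda$. Then add counts at rate $\bar m_u(Y^u)$. Given $G_t$, the second stage uses only the merged process and independent randomness, while $\xi_t$ is a randomized function of $S\cap\cI$. Since $m_t$ is a function of $G_t$ and $Y\cap\cI$, Lemma~\ref{lem:corr} implies
\begin{equation}\label{eq:ideal}
\|\xi_t-m_t\|_\circ^2\ge(1-\rho)\,\|\xi_t-V^\circ\|_\circ^2=\frac{\|\xi_t-V^\circ\|_\circ^2}{1+k}.
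\end{equation}

Let $\eta$ be the distance $H$ between the two conditional laws given $G_t$. Replacing the marginal of $G_t$ in $P^\circ$ by its true marginal moves $P^\circ$ by at most $\sqrt{h_t}$. The triangle inequality therefore gives $\E\,\eta^2\le4h_t$. For a function bounded in absolute value by $A$, the two conditional norms differ by at most $A\eta$. Using this twice, together with \eqref{eq:ideal},
\[
\sqrt{v_t}\le\|\xi_t-V^\circ\|\le\sqrt{1+k}\,\bigl(\sqrt{e_t}+A\eta\bigr)+A\eta\le\sqrt{(1+k)e_t}+(1+\sqrt2)A\eta.
\]
Because $(1+k)+\delta=2$, the Cauchy--Schwarz inequality yields
\[
v_t\le2e_t+\frac{12A^2\eta^2}{\delta}.
\]
Lemma~\ref{lem:window} now shows that
\[
7\,\mathsf W\le\frac{7\cdot48\cdot6000\,\kappa}{\delta}\,(\mathsf E+\mathsf N)\le\frac{\delta}{72}(\mathsf E+\mathsf N).
\]
By Lemma~\ref{lem:cost}, \eqref{eq:goal} holds.
\end{IEEEproof}

\section{Look-Ahead That Helps}\label{sec:ach}

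We now show that the scale $\tau_*$ in Theorem~\ref{thm:conv} is the right one, and that the theorem has no counterpart for $\mu>\lambda$. Divide time into blocks of length $\tau$. At the start of a block the transmitter knows all the spurious counts in it. The blocks therefore form a memoryless channel whose input letters are strategies, as in \cite{shannon}. Unless stated otherwise, all laws below refer to one block.

\begin{lem}\label{lem:mix}
Suppose that a random choice among finitely many block strategies has average divergence $D(P_Y\|Q)$ at least $\bar C\tau+\Lambda$. Let $\tilde P$ be its overall output law. Then, for every $\epsilon\in[0,1]$,
\[
\tau(C_\tau-\bar C)\ge\epsilon\Lambda-\epsilon^2\chi^2(\tilde P\|Q).
\]
In particular, $C_\tau>\bar C$ if $\Lambda>0$.
\end{lem}
\begin{IEEEproof}
Following Wyner \cite{wyner}, cut the block into $n$ equal slots, and in each slot independently send $A$ with probability $p^*$ and $0$ otherwise. By \eqref{eq:kkt}, each such waveform has divergence $\bar C\tau$ from $Q$. Let $Q_n$ be the overall output law. If $a$ and $a'$ are independent copies of the total intensity in a slot, then $\E a=q$, so
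\[
1+\chi^2(Q_n\|Q)=\Bigl(\E\,\ee^{\tau(a-q)(a'-q)/(nq)}\Bigr)^n=\bigl(1+O(n^{-2})\bigr)^n\to1.
\]
Use the given strategies with probability $\epsilon$, and these waveforms otherwise. The mutual information per block is at least
\[
\bar C\tau+\epsilon\Lambda-D\bigl(\epsilon\tilde P+(1-\epsilon)Q_n\,\big\|\,Q\bigr).
\]
Bound the last divergence by $\chi^2$ and let $n\to\infty$. For the final claim, note that $\tilde P$ has density at most $\beta^{|y|}$, so $\chi^2(\tilde P\|Q)$ is finite.
\end{IEEEproof}

\subsection{Long Look-Ahead}

\begin{thm}\label{thm:long}
For any positive $A$, $\lambda$, and $\mu$, we have $C_\tau>\bar C$ whenever $\tau\ge20\tau_*$.
\end{thm}
\begin{IEEEproof}
By monotonicity it suffices to find one $\tau\le20\tau_*$ with $C_\tau>\bar C$. Let $N$ be the number of spurious counts in the block, and put $\sigma=\mu\tau$ and $\gamma=\log(\beta/\alpha)$. Send the constant input $AF$, where $F=\mathrm I\{N>\sigma\}$. Conditioning on $F$ and using \eqref{eq:kkt},
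\[
D(P_Y\|Q)\ge\E\log\frac{\mathrm d\Pi_{\alpha+AF}}{\mathrm dQ}(Y)-I(F;Y)\ge\bar C\tau+\gamma\,\E(N-\sigma)^+-H_{\rm b}(\E F),
\]
where $H_{\rm b}$ is the binary entropy function. By Lemma~\ref{lem:mix}, we need some $\sigma\le20\alpha\beta/A^2$ for which $\gamma\,\E(N-\sigma)^+>H_{\rm b}(\E F)$.
\begin{itemize}
\item If $\gamma\le3$, take $\sigma=\lceil4/\gamma^2\rceil\le9/\gamma^2$. This is admissible because $A^2/(\alpha\beta)=4\sinh^2(\gamma/2)\le2.1\gamma^2$. Stirling's bound gives $\E(N-\sigma)^+=\sigma\Pr[N=\sigma]\ge\sqrt\sigma/\ee$. Hence $\gamma\,\E(N-\sigma)^+\ge2/\ee>\log2$.

\item If $\gamma>3$, take $\sigma=\ee^{2-\gamma}=\ee^2\alpha/\beta$, which is admissible and less than one. Then $\E(N-\sigma)^+=\sigma\ee^{-\sigma}$. The probability $\pi=\E F=1-\ee^{-\sigma}$ satisfies $\sigma-\sigma^2/2\le\pi\le\sigma\ee^{-\sigma}+\sigma^2/2$. Thus
\[
H_{\rm b}(\pi)\le\sigma\ee^{-\sigma}+\pi\log\frac1\sigma+\sigma-\pi\le(\gamma-1)\Bigl(\sigma\ee^{-\sigma}+\frac{\sigma^2}2\Bigr).
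\]
This is less than $\gamma\sigma\ee^{-\sigma}$, because $(\gamma-1)\sigma/2\le1/\ee<\ee^{-\sigma}$.
\end{itemize}
\end{IEEEproof}

\subsection{Frequent Spurious Counts}

When $\mu>\lambda$, even very short blocks help. The gain comes from pairs of nearby counts. With look-ahead, either member of a pair can be the spurious count that caused the other. This produces a factor of two, which suffices when $2\rho>1$.

\begin{thm}\label{thm:freq}
If $\mu>\lambda>0$, then there are positive $c_1,c_2,\tau_1$, depending on $A$, $\lambda$, and $\mu$, such that
\[
c_1\tau\le C_\tau-\bar C\le c_2\tau,\qquad0<\tau\le\tau_1.
\]
In particular, $\tau_{\rm c}=0$.
\end{thm}
\begin{IEEEproof}
For the lower bound, send $A$ throughout the block if it contains a spurious count, and send $0$ otherwise. By \eqref{eq:kkt} we have $A\log(q/\alpha)=B(\beta\|\alpha)$, so
\[
D(P_Y\|Q)=\bar C\tau+D(P_Y\|\Pi_\alpha)-\tau(1-\ee^{-\mu\tau})B(\beta\|\alpha).
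\]
The probability of exactly two counts is $(\alpha^2+2\mu A)\tau^2/2+O(\tau^3)$ under $P_Y$, and $\alpha^2\tau^2/2+O(\tau^3)$ under $\Pi_\alpha$. The divergence between the laws of $|Y|$ is a sum of nonnegative terms $B(\cdot\|\cdot)$. Keeping only the term for two counts gives
\[
D(P_Y\|Q)-\bar C\tau\ge\frac{\alpha\tau^2}2\bigl[B(\alpha+2\rho A\|\alpha)-2\rho\,B(\alpha+A\|\alpha)\bigr]+O(\tau^3).
\]
The bracket is positive, since $2\rho>1$ and $z\mapsto B(\alpha+z\|\alpha)$ is strictly convex and vanishes at zero.

Choose this strategy with probability $1-p^*$, and the constant input $A$ with probability $p^*$. For small $\tau$, Lemma~\ref{lem:mix} then applies with $\Lambda=c\tau^2$ for some $c>0$. Under both $\tilde P$ and $Q$ the counts are independent and uniform given their number. The two laws give probabilities within $O(\tau^2)$ of each other to zero counts, and likewise to one count. Each gives probability at most $(\beta\tau)^j/j!$ to $j$ counts. Hence $\chi^2(\tilde P\|Q)=O(\tau^2)$, and a small fixed $\epsilon$ yields $C_\tau-\bar C\ge c_1\tau$.

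For the upper bound, take any strategy on $[0,T]$ with look-ahead $\tau\le1$. The derivation of \eqref{eq:gp} did not use $\mu<\lambda$, so $D(P_Y\|Q)\le\int_0^T\E B(r_t\|q)\dd t$. Let $j=|Y\cap[t_0,t)|$, which is stochastically dominated by a Poisson variable of mean $\beta\tau$. Comparing the terms of \eqref{eq:dens} with and without a spurious count at $t$ gives
\[
\Bigl|\log\frac{\nu_t}{\mu}\Bigr|\le A\tau+j\log\Bigl(1+\frac A\lambda\Bigr).
\]
If $j=0$, then $r_t$ is within $O(\tau)$ of $[\alpha,\beta]$, so $B(r_t\|q)\le\bar C+O(\tau)$. If $j\ge1$, then $B(r_t\|q)\le K^j$, where $K$ depends only on $A$, $\lambda$, and $\mu$. Hence $\E B(r_t\|q)\le\bar C+O(\tau)$, uniformly in $t$, $T$, and the strategy. Fano's inequality completes the proof.
\end{IEEEproof}

\end{document}
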